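# Convergence of Discrete Optimal Shapes for Generic Loads in 2D Contact Problems with a Solution-Dependent Coefficient of Friction

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the finite element approximation of optimal shapes of a plane elastic body in unilateral contact, with given friction and a slip-dependent coefficient of friction. Haslinger, Outrata and Pathó proved that limits of discrete optimal pairs are optimal if the state problem is uniquely solvable. Without uniqueness they obtained only sub-optimality. We remove the uniqueness assumption for generic loads. Let the elasticity coefficients, the positive slip bound and the bounded coefficient of friction be Lipschitz continuous, with arbitrary moduli, and let the inequality constraints on the shapes be strictly feasible. Then, for all body forces in a dense $G_\delta$ subset of $L^2$, the graphs of the discrete control-to-state mappings converge to the continuous graph in the Hausdorff distance. For these forces and any continuous cost functional, all limits of discrete optimal pairs are optimal. The same holds when the friction term is evaluated by nodal quadrature. An example shows that the set of exceptional forces can be nonempty.

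**Keywords** Shape optimization · Signorini problem · Solution-dependent coefficient of friction · Non-unique states · Finite elements · Generic convergence

**Mathematics Subject Classifications (2020)** 49Q10 · 74M10 · 65N30 · 49J53

## 1 Introduction

The convergence analysis of a discretized shape optimization problem has two halves. Limits of discrete designs and states must be feasible, and every feasible pair must be a limit of discrete ones. When the state is unique, the second half follows from the first (see [9]). If the coefficient of friction decreases with the slip, the energy may be nonconvex and the body may have several equilibria [13]. A finite element method may then miss the equilibrium at which the cost is least.

Haslinger, Outrata and Pathó [10] analyzed this situation for the Signorini problem with given friction. Let $\mathscr G$ be the set of pairs formed by an admissible shape and one of its states, and let $\overline{\mathscr G}\subset\mathscr G$ consist of the pairs that can be approximated by discrete ones. Their convergence theorem [10, Theorem 7] compares limits of discrete optimal pairs only with the elements of $\overline{\mathscr G}$. They obtain $\overline{\mathscr G}=\mathscr G$ when the state is unique for every shape [10, Lemma 7], which is guaranteed if the coefficient of friction has a small Lipschitz modulus [11].

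Later work treats Coulomb friction on a fixed mesh under smallness assumptions [3], and shape derivatives for uniquely solvable Tresca problems [1, 4, 6]. We know of no result that decides whether $\overline{\mathscr G}=\mathscr G$ without uniqueness.

We answer this question for Lipschitz coefficients, a positive slip bound and strictly feasible shape constraints (assumptions (A1)–(A3) below).

* For a dense $G_\delta$ set of body forces, $\overline{\mathscr G}=\mathscr G$, whatever the size of the coefficient of friction and of its Lipschitz modulus (Theorem 1). This set depends neither on the cost functional nor on the meshes. The theorem also covers the algebraic problem of [10, Section 5] with a natural choice of weights. Its convergence was not studied in [10].
* The equality can fail for particular forces. Discrete optimal shapes may then converge, along a sequence of meshes, to a shape that is not optimal (Theorem 2).

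It would not suffice to show that the states of a fixed shape are nondegenerate for generic loads, because there are uncountably many shapes. We prove instead that a small change of the shape and the load makes any given state nondegenerate. To this end we corrugate the contact boundary and adjust the load so that the slip and the gap are unchanged. The corrugation lengthens the boundary and thereby amplifies friction. Once all first order effects have been cancelled, this moves every critical eigenvalue in the same direction.

Several ingredients are classical. Persistence of nonsingular solutions under discretization is the theme of [5], and our category argument is in the spirit of Fort [8]. Domain perturbations remove degeneracies of smooth boundary value problems in [12, 16]. The amplification of a boundary coefficient by oscillations is known from homogenization [7]. Generic differentiability of Lipschitz maps was applied to variational inequalities by Mignot [14].

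Sections 2 and 3 introduce the problem and its discretization. Section 4 proves the convergence theorem by means of a density result, which is established in Section 5. Section 6 contains the counterexample.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ scalar product and norm on a plane domain, $\|\cdot\|_1$ for the $H^1$ norm, and $\|\cdot\|_c$ for the norm of $L^2(a,b)$. The letters $c,C$ denote generic positive constants, and $e_1,e_2$ are the coordinate vectors.

## 2 Optimal Shapes: Continuous Setting

Let $a<b$, $0<C_0<\gamma$ and $\hat\Omega=(a,b)\times(0,\gamma)$. Denote by $Q_{ad}$ the set of Lipschitz functions $\alpha$ on $[a,b]$ with $0\le\alpha\le C_0$, $|\alpha'|\le C_1$ and prescribed mean value $\alpha^0$. The last condition fixes the area of the body
$$\Omega(\alpha)=\{x\mid a<x_1<b,\ \alpha(x_1)<x_2<\gamma\}.$$
The admissible designs form the set
$$U_{ad}=\{\alpha\in Q_{ad}\cap W^{2,\infty}(a,b)\mid |\alpha''|\le C_2\}.$$
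The graph of $\alpha$ is the contact boundary. The body is clamped on $\Gamma_u$, a fixed nonempty selection of its three straight sides. A traction $P$ acts on the remaining straight sides $\Gamma_P$. We assume throughout:

* **(A1)** $C_1,C_2>0$ and $0<\alpha^0<C_0$.
* **(A2)** The elasticity coefficients $c_{ijkl}$ are symmetric, uniformly elliptic and Lipschitz on $\hat\Omega$. The slip bound $g$ is Lipschitz on $\hat\Omega$ with $\inf g>0$, and $P\in L^2(\partial\hat\Omega)^2$.
* **(A3)** The coefficient of friction $\mathscr F:\mathbb R_+\to\mathbb R_+$ is bounded and Lipschitz, with an arbitrary modulus $C_L$.

Body forces belong to $H=L^2(\hat\Omega)^2$. Functions on $\Omega(\alpha)$ and their gradients are extended by zero. We put $(\operatorname{tr}v)(x)=v(x,\alpha(x))$ and omit "tr" in integrals and norms over $(a,b)$. Let
$$V(\alpha)=\{v\in H^1(\Omega(\alpha))^2\mid v=0\text{ on }\Gamma_u\},\qquad K(\alpha)=\{v\in V(\alpha)\mid \operatorname{tr}v_2\ge-\alpha\}.$$
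With $\sigma_{ij}(u)=c_{ijkl}\varepsilon_{kl}(u)$ and $\omega_\alpha=g(\cdot,\alpha)\sqrt{1+\alpha'^2}$, define
$$a_\alpha(u,v)=\int_{\Omega(\alpha)}\sigma(u):\varepsilon(v)\,dx,\qquad j_\alpha(u;v)=\int_a^b\omega_\alpha\,\mathscr F(|u_1|)\,|v_1|\,dx,$$
and $\langle P,v\rangle=\int_{\Gamma_P}P\cdot v\,ds$.

**Definition 1** A *state* for the shape $\alpha$ and the force $F\in H$ is a function $u\in K(\alpha)$ such that
$$a_\alpha(u,v-u)+j_\alpha(u;v)-j_\alpha(u;u)\ge (F,v-u)+\langle P,v-u\rangle\quad\forall v\in K(\alpha).\tag{$\mathscr P$}$$

States exist by [10, Theorem 1]. Let $\mathscr G(F)$ be the set of pairs $(\alpha,u)$ such that $\alpha\in U_{ad}$ and $u$ is a state. Given a real-valued cost functional $I$, the shape optimization problem is
$$\text{minimize } I(\alpha,u)\quad\text{over }(\alpha,u)\in\mathscr G(F).\tag{$\mathbb P$}$$
Identifying $(\alpha,u)$ with $(\alpha,u,\nabla u)$, we regard pairs as points of the separable Banach space
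$$X=C([a,b])\times L^2(\hat\Omega)^6 .$$

We use two standard facts (see [9] and [10, Section 2]).

**(F1)** Uniformly in $\alpha\in Q_{ad}$ and $v\in V(\alpha)$,
$$c\|v\|_1^2\le a_\alpha(v,v),\qquad \|v\|_c^2\le C\|v\|\,\|v\|_1 .$$

**(F2)** Let $\alpha_n\to\alpha$ uniformly in $Q_{ad}$, and let $v_n\in V(\alpha_n)$ have bounded $H^1$ norms. Then there are a subsequence and $v\in V(\alpha)$ such that $v_n\to v$ in $H$, $\nabla v_n\rightharpoonup\nabla v$ in $L^2$, $\operatorname{tr}v_n\to\operatorname{tr}v$ in $L^2(a,b)$ and $\langle P,v_n\rangle\to\langle P,v\rangle$. We write $v_n\rightharpoonup v$ for this convergence.

## 3 Discretization of $(\mathbb P)$

We use the discretization of [10, Section 3]. Let $h=(b-a)/d$ with $d\in\mathbb N$, let $a_i=a+ih$, and let $r_h$ denote piecewise linear interpolation at these nodes. The set $U_{ad}^h$ consists of the functions $\alpha_h\in Q_{ad}$ that are piecewise linear on this partition and satisfy
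$$|\alpha_h(a_{i+1})-2\alpha_h(a_i)+\alpha_h(a_{i-1})|\le C_2h^2,\qquad 0<i<d .$$
Each $\Omega(\alpha_h)$ carries a triangulation whose contact nodes are the points $(a_i,\alpha_h(a_i))$. Uniformly in $h$ and $\alpha_h$, the triangles are shape regular and have diameter $O(h)$. Let $V_h(\alpha_h)\subset V(\alpha_h)$ be the space of continuous piecewise linear fields, and put $K_h(\alpha_h)=V_h(\alpha_h)\cap K(\alpha_h)$.

The discrete friction term is
$$j_h(u;v)=\int_a^b\omega_{\alpha_h}\,\mathscr F(\pi_hu_1)\,\pi_h'v_1\,dx,$$
with either of the following choices.

* $\pi_hy=r_h|y|$ and $\pi_h'y=|y|$. This is the scheme of [10, Theorem 7].
* $\pi_hy=\pi_h'y$ is the value of $|y|$ at the nearest node. This gives an algebraic problem of the form considered in [10, Section 5].

Discrete states solve $(\mathscr P)$ with $\alpha_h$, $K_h(\alpha_h)$ and $j_h$. They exist by Brouwer's theorem, applied after freezing the first argument of $j_h$. We denote the set of discrete pairs by $\mathscr G_h(F)$ and consider the problem
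$$\text{minimize } I(\alpha_h,u_h)\quad\text{over }(\alpha_h,u_h)\in\mathscr G_h(F).\tag{$\mathbb P_h$}$$

On piecewise linear functions, $\pi_h$ and $\pi_h'$ are Lipschitz in $L^2(a,b)$, uniformly in $h$. Hence there is a constant $C_*\ge C_L\sup_{\alpha\in Q_{ad}}\|\omega_\alpha\|_\infty$ such that both $j=j_\alpha$ and $j=j_h$ satisfy
$$|j(u;v)-j(u;v')-j(u';v)+j(u';v')|\le C_*\|u-u'\|_c\,\|v-v'\|_c.\tag{1}$$
Comparison with interpolants of smooth functions also shows that
$$y_h\to y\ \text{ in }L^2(a,b)\quad\Longrightarrow\quad\pi_hy_h\to|y|,\ \ \pi_h'y_h\to|y|\ \text{ in }L^2(a,b).\tag{2}$$

The next facts come from [10, Lemmas 2–4 and the proof of Lemma 1], combined with nodal interpolation and a diagonal argument.

**(F3)** Each $\alpha\in U_{ad}$ is a uniform limit of functions $\alpha_h\in U^h_{ad}$. Each sequence $\alpha_h\in U_{ad}^h$, $h\to0$, has a subsequence converging in $W^{1,\infty}$ to an element of $U_{ad}$.

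**(F4)** If $U_{ad}^h\ni\alpha_h\to\alpha$ and $v\in K(\alpha)$, then $(\alpha_h,v_h)\to(\alpha,v)$ in $X$ for suitable $v_h\in K_h(\alpha_h)$. The same holds for the sets $K(\alpha_n)$ if $U_{ad}\ni\alpha_n\to\alpha$.

## 4 Convergence Analysis

We require of the cost functional that, along any sequence $h\to0$,
$$\mathscr G_h(F)\ni z_h\to z\in\mathscr G(F)\ \text{ in }X\quad\Longrightarrow\quad I(z_h)\to I(z).\tag{3}$$
This is implied by the continuity assumption (36) of [10]. Our main result is the following.

**Theorem 1** *Let (A1)–(A3) hold. There is a dense $G_\delta$ set $\mathscr R\subset H$, independent of $I$, of the triangulations and of the choice of $j_h$, such that for every $F\in\mathscr R$:*

(i) *$\mathscr G_h(F)\to\mathscr G(F)$ in the Hausdorff distance of $X$ as $h\to0$. In particular, every pair in $\mathscr G(F)$ is a limit of discrete pairs.*

(ii) *If $I$ satisfies (3), then $\inf_{\mathscr G_h(F)}I\to\min_{\mathscr G(F)}I$. Every sequence of solutions to $(\mathbb P_h)$, $h\to0$, is relatively compact in $X$, and all its accumulation points solve $(\mathbb P)$.*

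We begin by parametrizing all states through a uniquely solvable problem. By (F1) we can fix $\Lambda>0$ such that the form $a^\Lambda_\alpha=a_\alpha+\Lambda(\cdot,\cdot)$ satisfies
$$C_*\|v\|_c^2\le\tfrac12a_\alpha^\Lambda(v,v)\qquad\forall\alpha\in Q_{ad},\ v\in V(\alpha).\tag{4}$$
For $\ell\in V(\alpha)^*$ we look for $u\in K(\alpha)$ with
$$a^\Lambda_\alpha(u,v-u)+j_\alpha(u;v)-j_\alpha(u;u)\ge\langle\ell+P,v-u\rangle\quad\forall v\in K(\alpha).\tag{5}$$
By (1) and (4), freezing the first argument of $j_\alpha$ produces a contraction with constant $1/2$ in the norm of $a_\alpha^\Lambda$. Thus (5) has a unique solution $R_\alpha\ell$, and $R_\alpha:V(\alpha)^*\to V(\alpha)$ is Lipschitz. The same argument defines the discrete solution operator $R^h_{\alpha_h}$.

A function $u$ is a state for $F$ if and only if $u=R_\alpha(F+\Lambda u)$, and likewise in the discrete case. For $(\alpha,f)\in U_{ad}\times H$ put
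$$z(\alpha,f)=(\alpha,R_\alpha f),\qquad F(\alpha,f)=f-\Lambda R_\alpha f .$$
Then $z(\alpha,f)\in\mathscr G(F(\alpha,f))$, and every pair, for every force, arises in this way.

**Lemma 1** *If $U_{ad}^h\ni\alpha_h\to\alpha$ uniformly and $f_h\rightharpoonup f$ in $H$ as $h\to0$, then $(\alpha_h,R^h_{\alpha_h}f_h)\to z(\alpha,f)$ in $X$. Likewise, $z(\alpha_n,f_n)\to z(\alpha,f)$ if $U_{ad}\ni\alpha_n\to\alpha$ uniformly and $f_n\rightharpoonup f$.*

*Proof* Testing with $0$ shows that $u_h=R^h_{\alpha_h}f_h$ is bounded. Along a subsequence, $u_h\rightharpoonup u\in K(\alpha)$. Take $v\in K(\alpha)$ and test with the functions $v_h$ from (F4). By (2) and (F3),
$$\limsup a^\Lambda_{\alpha_h}(u_h,u_h)\le a_\alpha^\Lambda(u,v)+j_\alpha(u;v)-j_\alpha(u;u)-\langle f+P,v-u\rangle .$$
Weak lower semicontinuity gives $u=R_\alpha f$. For $v=u$ we obtain $a^\Lambda_{\alpha_h}(u_h-v_h,u_h-v_h)\to0$, so (F1) yields convergence in $X$. The limit does not depend on the subsequence. The second assertion is proved in the same way, since $U_{ad}$ is compact in $C^1([a,b])$. □

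**Corollary 1** *For every $F\in H$ the set $\mathscr G(F)$ is compact in $X$. Every sequence $z_h\in\mathscr G_h(F)$, $h\to0$, has a subsequence converging in $X$ to a point of $\mathscr G(F)$.*

*Proof* Testing with $0$ bounds the states. Apply (F2), (F3) and Lemma 1 with $f_h=F+\Lambda u_h$, and argue similarly for continuous states. □

**Definition 2** A point $(\alpha,f)\in U_{ad}\times H$ is *smooth* if $R_\alpha:V(\alpha)^*\to V(\alpha)$ has a Gâteaux derivative $D$ at $f$. It is *regular* if, in addition, $1$ is not an eigenvalue of $\Lambda D:H\to H$.

**Lemma 2** *For each $\alpha\in U_{ad}$, the point $(\alpha,f)$ is smooth for a dense set of $f\in H$. At a smooth point, $R_\alpha:H\to V(\alpha)$ is Fréchet differentiable, $D$ is symmetric and positive semidefinite, and $D:H\to H$ is compact.*

*Proof* A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable on a dense set ([14]; see also [2, Chapter 6]). We apply this to $R_\alpha:H\to V(\alpha)$. The difference quotients are uniformly Lipschitz functions of the direction in $V(\alpha)^*$, and $H$ has dense image in $V(\alpha)^*$. So they converge on all of $V(\alpha)^*$, uniformly on compact sets, to a bounded linear operator. The unit ball of $H$ has relatively compact image in $V(\alpha)^*$. This gives Fréchet differentiability on $H$ and compactness of $D$.

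Put $\Psi(s)=\int_0^s\mathscr F$ and
$$\mathscr E(v)=\tfrac12a^\Lambda_\alpha(v,v)+\int_a^b\omega_\alpha\Psi(|v_1|)\,dx-\langle P,v\rangle$$
for $v\in K(\alpha)$, with $\mathscr E=+\infty$ elsewhere. We have $\Psi(s)\ge\Psi(r)+\mathscr F(r)(s-r)-\frac12C_L(s-r)^2$. Together with (4) and (5), this shows that $R_\alpha\ell$ minimizes $\mathscr E-\ell$. Hence $R_\alpha$ is a continuous selection of the subdifferential of the convex conjugate $\mathscr E^*$, and so it is the gradient of $\mathscr E^*$. On each plane through $f$, the convex function $\mathscr E^*$ is twice Fréchet differentiable at $f$. Therefore $D$ is symmetric and positive semidefinite. □

**Proposition 1** *Let $(\alpha,f)$ be regular and let $W$ be a neighbourhood of $z(\alpha,f)$ in $X$. There is $\delta>0$, independent of the discretization, such that $\|F-F(\alpha,f)\|<\delta$ implies $\mathscr G_h(F)\cap W\ne\emptyset$ for all small $h$.*

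*Proof* Choose $\alpha_h\to\alpha$ by (F3). We seek $e\in H$ with $f+e-\Lambda R^h_{\alpha_h}(f+e)=F$, that is,
$$\begin{aligned}(\mathrm{Id}-\Lambda D)e={}&[F-F(\alpha,f)]+\Lambda[R^h_{\alpha_h}(f+e)-R_\alpha(f+e)]\\&+\Lambda[R_\alpha(f+e)-R_\alpha f-De].\end{aligned}\tag{6}$$
By the Fredholm alternative, $M=\|(\mathrm{Id}-\Lambda D)^{-1}\|$ is finite. Let $W$ contain the ball of radius $2\epsilon$ about $z(\alpha,f)$. Choose $r>0$ so small that, for $\|e\|\le r$, the last term of (6) has norm at most $r/(3M)$ and $\|z(\alpha,f+e)-z(\alpha,f)\|_X<\epsilon$. Put $\delta=r/(3M)$.

By Lemma 1 and weak compactness,
$$\sup_{\|e\|\le r}\|(\alpha_h,R^h_{\alpha_h}(f+e))-z(\alpha,f+e)\|_X\to0 .$$
For small $h$, the right-hand side of (6) is thus a continuous compact map from the ball of radius $r$ into the ball of radius $r/M$. Schauder's theorem provides a solution $e$. For small $h$, the pair $(\alpha_h,R^h_{\alpha_h}(f+e))$ lies in $\mathscr G_h(F)\cap W$. □

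The decisive step is the next statement, proved in Section 5.

**Proposition 2** *Regular points are dense in $U_{ad}\times H$, where $U_{ad}$ carries the uniform metric.*

*Proof (Theorem 1)* Let $\{W_i\}$ be a countable base of open sets of $X$. For each regular point with $z(\alpha,f)\in W_i$, Proposition 1 provides an open ball about $F(\alpha,f)$. Let $O_i$ be the union of these balls. The boundary of an open set is closed and nowhere dense, so
$$\mathscr R=H\setminus\bigcup_i\partial O_i$$
is a dense $G_\delta$ set.

Let $F\in\mathscr R$ and $(\alpha,u)\in\mathscr G(F)\cap W_i$. Choose regular points $(\alpha_n,f_n)\to(\alpha,F+\Lambda u)$. By Lemma 1, $z(\alpha_n,f_n)\to(\alpha,u)$ and $F(\alpha_n,f_n)\to F$. Hence $F\in\overline{O_i}$, and so $F\in O_i$. It follows that $\mathscr G_h(F)$ meets $W_i$ for all small $h$. Thus $\operatorname{dist}(z,\mathscr G_h(F))\to0$ for each $z\in\mathscr G(F)$, and by compactness the convergence is uniform in $z$. Corollary 1 gives the other half of (i).

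By (i) and (3), $\limsup_h\inf_{\mathscr G_h(F)}I\le I(z)$ for every $z\in\mathscr G(F)$. By Corollary 1 and (3), any sequence of discrete pairs has a subsequence that converges, together with its costs, to a point of $\mathscr G(F)$ and its cost. In particular, the discrete infima are bounded below for small $h$. Applying these facts to pairs whose costs are within $h$ of the infima proves (ii). □

## 5 Density of Regular Points

In this section $(\alpha,f)$ is a smooth point. We write $\Omega=\Omega(\alpha)$, $V=V(\alpha)$, $u=R_\alpha f$ and $D=R_\alpha'(f)$.

### 5.1 The Contact Law

Equip $Y=\operatorname{tr}V$ with the quotient norm. For $y\in Y$ with $y_2\ge-\alpha$, let $Q_\alpha(y)$ be the set of $\xi=(\xi_1,\xi_2)\in Y^*$ such that $\xi_1\in L^2(a,b)$ and
$$\xi_1\in\omega_\alpha\mathscr F(|y_1|)\,\partial|y_1|\ \text{ a.e.},\qquad\langle\xi_2,\tilde y_2-y_2\rangle\le0\quad\forall\tilde y\in Y,\ \tilde y_2\ge-\alpha .$$
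By the sum and chain rules of convex analysis, $w=R_\alpha\ell$ if and only if $w\in K(\alpha)$ and some $\xi\in Q_\alpha(\operatorname{tr}w)$ satisfies
$$a_\alpha^\Lambda(w,v)+\langle\xi,\operatorname{tr}v\rangle=\langle\ell+P,v\rangle\qquad\forall v\in V.\tag{7}$$
This equation determines $\xi$. It also shows that $\ell\mapsto\xi$ has a Gâteaux derivative $\Xi:V^*\to Y^*$ at $f$, with
$$a_\alpha^\Lambda(D\ell,v)+\langle\Xi\ell,\operatorname{tr}v\rangle=\langle\ell,v\rangle.\tag{8}$$

A Lipschitz function $\varphi$ on $[a,b]$ is a multiplier of $Y$. For small $\epsilon>0$,
$$\|\varphi y\|_Y\le C\big(\epsilon^{-1/2}\|\varphi\|_\infty+\epsilon^{1/2}\|\varphi'\|_\infty\big)\|y\|_Y.\tag{9}$$
To see this, multiply an extension $v$ of $y$ by $\varphi(x_1)\,(1-(x_2-\alpha(x_1))/\epsilon)^+$. On the support of this factor, the $L^2$ norm of $v$ is at most $C\epsilon^{1/2}\|v\|_1$.

If $\varphi\ge0$, then $\varphi\xi_2$ satisfies the same inequality as $\xi_2$, because $y_2+s\varphi(\tilde y_2-y_2)\ge-\alpha$ for small $s>0$. Treating the first component pointwise, we obtain two consequences. First, for $\xi\in Q_\alpha(y)$, $\tilde\xi\in Q_\alpha(\tilde y)$ and Lipschitz $\varphi\ge0$,
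$$\langle\xi-\tilde\xi,\varphi(y-\tilde y)\rangle\ge-C_*\int_a^b\varphi\,|y-\tilde y|^2dx.\tag{10}$$
Second, if $\beta$ has compact support in $(a,b)$ and $\alpha+\beta\in U_{ad}$, then
$$\rho\,Q_\alpha(y)\subset Q_{\alpha+\beta}(y-\beta e_2),\qquad\text{where }\rho=\omega_{\alpha+\beta}/\omega_\alpha.\tag{11}$$

Given $a<a'<b'<b$, put
$$S=\{x\mid a'\le x_1\le b',\ 0\le x_2-\alpha(x_1)\le(\gamma-C_0)/2\},\qquad\nu=(\alpha',-1).$$
From now on $\xi$ denotes the multiplier of $u$ in (7).

**Lemma 3** *The function $u$ is of class $H^2$ in a neighbourhood of $S$ relative to $\Omega$. Near $[a',b']$, the multiplier $\xi=-\sigma(u)\nu$ is of class $H^{1/2}$.*

*Proof* We use the classical method of tangential difference quotients. In the coordinates $(x_1,x_2-\alpha(x_1))$, the function $w=u+\alpha e_2$ satisfies $\operatorname{tr}w_2\ge0$ and
$$\int\mathbb A\nabla w:\nabla v+\langle\xi,\operatorname{tr}v\rangle=\int(f-\Lambda u)\cdot v+\int\mathbb A\nabla(\alpha e_2):\nabla v$$
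for $v$ supported near $S$. Both $\mathbb A$ and $\nabla(\alpha e_2)$ are Lipschitz. Let $\Delta_s$ be the difference quotient in $x_1$. Take a cut-off function $0\le\zeta\le1$ equal to $1$ near $S$, and test with $v=-\Delta_{-s}(\zeta^2\Delta_sw)$.

At each point, $w-\frac12s^2v$ is a convex combination of $w$ and two of its translates. Hence $\langle\xi_2,\operatorname{tr}v_2\rangle\ge0$. Since $\omega_\alpha$ is Lipschitz and $\mathscr F$ is bounded and Lipschitz,
$$\int_a^b\xi_1v_1=\int_a^b\zeta^2\Delta_s\xi_1\,\Delta_sw_1\ge-C\big(1+\|\zeta\Delta_sw\|_c^2\big)\ge-C\big(1+\|\zeta\Delta_sw\|_1\big).$$
The last step uses (F1) and $\|\zeta\Delta_sw\|\le C$. The usual estimates of the volume terms and Korn's inequality now give
$$\|\zeta\Delta_sw\|_1^2\le C(1+\|\zeta\Delta_sw\|_1).$$
Thus $\partial_1\nabla w\in L^2$ near $S$. In the differential equation, the matrix multiplying $\partial_2^2w$ is Lipschitz and uniformly positive definite. So $\partial_2^2w\in L^2$ as well. Green's formula and the trace theorem give the assertion about $\xi$. □

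### 5.2 Moving the Boundary at Fixed Slip and Gap

Let $\psi\in W^{2,\infty}(\Omega)$ be small and supported in $S$. Put $\beta=\operatorname{tr}\psi$ and assume that $\alpha+\beta\in U_{ad}$. The map $\Theta=\mathrm{id}+\psi e_2$ takes $\Omega$ onto $\Omega(\alpha+\beta)$ and has Jacobian $J=1+\partial_2\psi$.

We identify $V(\alpha+\beta)$ with $V$ by composition with $\Theta$. This preserves traces and the functional $P$. The forms $a_{\alpha+\beta}$ and $a^\Lambda_{\alpha+\beta}$ become
$$a_\psi(w,v)=\int_\Omega\mathbb A_\psi\nabla w:\nabla v,\qquad a^\Lambda_\psi(w,v)=a_\psi(w,v)+\Lambda(Jw,v).$$
The tensor $\mathbb A_\psi$ depends linearly on $c_{ijkl}\circ\Theta$ and smoothly on $\nabla\psi$. With $\rho$ from (11), define $B_\psi:V^*\to V^*$ by
$$\langle B_\psi\ell,v\rangle=a_\psi^\Lambda(D\ell,v)+\langle\Xi\ell,\rho\operatorname{tr}v\rangle.\tag{12}$$

**Lemma 4** *As $\|\psi\|_{W^{2,\infty}}\to0$, we have $B_\psi\to\mathrm{Id}$ in norm. Moreover, there are $f_\psi\to f$ in $H$ such that, for small $\psi$, the point $(\alpha+\beta,f_\psi)$ is smooth with derivative $D_\psi=DB_\psi^{-1}$.*

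*Proof* The functions $\rho$ tend to $1$ uniformly and have bounded Lipschitz constants. By (9) they tend to $1$ as multipliers of $Y$. Also $\mathbb A_\psi\to\mathbb A_0$ and $J\to1$ uniformly. So (8) gives $B_\psi\to\mathrm{Id}$.

The gradients $\nabla\mathbb A_\psi$ are uniformly bounded and tend to $\nabla\mathbb A_0$ in measure. Lemma 3 therefore yields
$$G:=(\mathbb A_\psi-\mathbb A_0)\nabla u\to0\ \text{ in }H^1(\Omega),\qquad(\rho-1)\xi\to0\ \text{ in }H^{1/2}(a,b).$$
We construct $w\to0$ in $H^2(\Omega)^2$, vanishing near the straight sides, such that on the contact boundary
$$w=-\beta e_2,\qquad(G+\mathbb A_\psi\nabla w)\nu+(\rho-1)\xi=0.\tag{13}$$
Write $w=-\psi e_2+w^0$ with $\operatorname{tr}w^0=0$. On the contact boundary, $\nabla w^0=p\otimes\nu$ with $p=-\partial_2w^0$. The matrix of the map $p\mapsto(\mathbb A_\psi(p\otimes\nu))\nu$ is Lipschitz and positive definite, uniformly in $\psi$. Hence (13) determines $p$, which is supported in $[a',b']$ and tends to $0$ in $H^{1/2}$. The inverse trace theorem in the flattened coordinates, followed by a fixed cut-off, provides $w^0$.

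By (7), (13) and Green's formula,
$$a_\psi^\Lambda(u+w,v)+\langle\rho\xi,\operatorname{tr}v\rangle=(\tilde f,v)+\langle P,v\rangle\qquad\forall v\in V,$$
where
$$\tilde f=f+\Lambda\big(J(u+w)-u\big)-\operatorname{div}(G+\mathbb A_\psi\nabla w)\to f\quad\text{in }L^2(\Omega)^2 .$$
Put $f_\psi=(\tilde f/J)\circ\Theta^{-1}$ in $\Omega(\alpha+\beta)$ and $f_\psi=f$ elsewhere. Then $f_\psi\to f$ in $H$.

Finally, let $\ell\in V^*$. The function $u_s=R_\alpha(f+s\ell)=u+sD\ell+o(s)$ has the multiplier $\xi_s=\xi+s\Xi\ell+o(s)$. By (11), $\rho\xi_s\in Q_{\alpha+\beta}(\operatorname{tr}(u_s+w))$. The characterization (7) for the shape $\alpha+\beta$ then gives
$$u_s+w=R_{\alpha+\beta}\big(f_\psi+sB_\psi\ell+o(s)\big).$$
Since $R_{\alpha+\beta}$ is Lipschitz and $B_\psi$ is invertible, its Gâteaux derivative at $f_\psi$ exists and equals $DB_\psi^{-1}$. □

### 5.3 Choice of the Corrugation

*Proof (Proposition 2)* Replace a given shape $\alpha$ by
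$$(1-\theta)\alpha+\theta\alpha^0+s\big(x-\tfrac{a+b}2\big).$$
By (A1), for small $\theta>0$ and sufficiently small $|s|$, this function is admissible and satisfies all inequality constraints with a positive margin. By Fubini's theorem, for almost every such $s$ the derivative $\partial_2g$ exists at almost every point of its graph. In view of Lemma 2, it suffices to approximate a smooth point $(\alpha,f)$ whose shape has these two properties.

*Step 1: the critical space.* Let $\mathscr N\subset V$ be spanned by the eigenfunctions of $\Lambda D$ with eigenvalues at least $1$, and let $n=\dim\mathscr N<\infty$. If $n=0$, the point is regular, so assume $n\ge1$. For $\phi\in\mathscr N$, let $\ell_\phi\in\mathscr N$ solve $D\ell_\phi=\phi$, and put
$$m_\phi(\varphi)=\langle\Xi\ell_\phi,\varphi\operatorname{tr}\phi\rangle$$
for Lipschitz functions $\varphi$.

Apply (10) to the solutions for $f+s\ell_\phi$ and $f$, divide by $s^2$ and let $s\to0$. This gives
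$$m_\phi(\varphi)\ge-C_*\int_a^b\varphi|\phi|^2dx\qquad\text{for }\varphi\ge0.\tag{14}$$
So $m_\phi+C_*|\phi|^2dx$ is a positive functional. Hence $m_\phi$ is a finite signed measure on $[a,b]$, and (14) extends to bounded Borel functions.

Let $\Sigma=\{\phi\in\mathscr N\mid a_\alpha(\phi,\phi)=1\}$. Since $m_\phi$ is quadratic in $\phi$, there is a finite measure $m$ with $|m_\phi|\le m$ for all $\phi\in\Sigma$. From (8) and $(\ell_\phi,\phi)\le\Lambda\|\phi\|^2$ we get
$$1+m_\phi(1)\le0\qquad\forall\phi\in\Sigma.\tag{15}$$
Fix $\epsilon\in(0,1)$ such that $C_*\int_A|\phi|^2dx\le\frac12$ whenever $\phi\in\Sigma$ and $|A|\le(2+b-a)\epsilon$. Writing $m_\phi(\chi)=m_\phi(1)-m_\phi(1-\chi)$, we obtain
$$0\le\chi\le1,\quad|\{\chi\ne1\}|\le(2+b-a)\epsilon\quad\Longrightarrow\quad m_\phi(\chi)\le-\tfrac12\quad\forall\phi\in\Sigma.\tag{16}$$

*Step 2: the perturbations.* Choose a compact set $E\subset(a,b)$ with $|[a,b]\setminus E|<\epsilon$ such that $\partial_2g(x,\alpha(x))$ exists for every $x\in E$. Fix $a',b'$ with $E\subset(a',b')$.

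Let $\eta\in C_c^\infty(0,1)$ be a smoothed sawtooth with $\int\eta=0$, $|\eta'|\le1$, and $|\eta'|=1$ outside a subset of $(0,1)$ of measure at most $\epsilon$. Let $\vartheta\in C_c^\infty(-1,1)$ satisfy $\vartheta(0)=1$, and put $\lambda=1+\alpha'^2$. For $\delta>0$ and a large integer $k$, set $t=\delta/k$ and
$$\beta(x)=\frac tk\sum_is_i\,\lambda(i/k)\,\eta(kx-i),\qquad\psi(x)=\beta(x_1)\,\vartheta\big(k(x_2-\alpha(x_1))\big).$$
The sum runs over those $i$ for which $[i/k,(i+1)/k]$ meets $E$. The numbers $s_i\in[-1,1]$ will be chosen below.

For large $k$, the function $\psi$ is supported in $S$. We have $\int\beta=0$ and
$$|\psi|\le C\delta k^{-2},\qquad|\nabla\psi|\le C\delta k^{-1},\qquad|\nabla^2\psi|\le C\delta .$$
For small $\delta$, uniformly in $k$ and $(s_i)$, we therefore have $\alpha+\beta\in U_{ad}$, and Lemma 4 applies.

The operator of Definition 2 at $(\alpha+\beta,f_\psi)$ has the same nonzero eigenvalues as the compact self-adjoint operator
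$$T_\psi=\Lambda J^{1/2}D_\psi J^{1/2}\qquad\text{on }L^2(\Omega)^2 .$$
As $\delta\to0$, $T_\psi\to\Lambda D$ in norm. Fix $\delta$ so small that $T_\psi$ has at most $n$ eigenvalues in $[1,\infty)$, counted with multiplicity, and that $(\alpha+\beta,f_\psi)$ lies in a prescribed neighbourhood of $(\alpha,f)$. It remains to choose $k$ and $(s_i)$ so that $n$ eigenvalues are strictly larger than $1$.

*Step 3: expansion.* Let $k\to\infty$ with $\delta$ fixed. Then $\psi=O(t^2)$ and $\nabla\psi=O(t)$. The following estimates are uniform in $\phi\in\Sigma$ and in $(s_i)$.

Since the $c_{ijkl}$ are Lipschitz, $\mathbb A_\psi-\mathbb A_0$ is the sum of a term linear in $\nabla\psi$ and a remainder $O(t^2)$. The remainder is supported in a layer of thickness $1/k$, over which the integral of $|\nabla\phi|^2$ tends to zero. Hence
$$a_\psi(\phi,\phi)=1+L_1(\phi)+o(t^2),$$
where $L_1$ is a quadratic form on $\mathscr N$ depending linearly on $(s_i)$.

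Put $\chi=\sum_is_i^2\,\eta'(kx-i)^2$. Put $\kappa=(\partial_2g/g)(\cdot,\alpha)$ on $E$ and $\kappa=0$ elsewhere. Everywhere in $[a,b]$ we have
$$\sqrt{\frac{1+(\alpha'+\beta')^2}{1+\alpha'^2}}=1+\frac{\alpha'\beta'}\lambda+\frac{\beta'^2}{2\lambda^2}+O(t^3)=1+\frac{\alpha'\beta'}\lambda+\frac{t^2}2\chi+O(t^3),$$
$$\left|\frac{g(\cdot,\alpha+\beta)}{g(\cdot,\alpha)}-1-\kappa\beta\right|\le t^2\theta_k,$$
where the functions $\theta_k$ are uniformly bounded and tend to zero at every point. On $E$ this follows from differentiability. Each point outside $E$ eventually lies outside all the selected intervals, so that $\beta$ vanishes there.

Multiply the two expansions and use dominated convergence with respect to $m$. With $L_2(\phi)=m_\phi(\alpha'\beta'/\lambda+\kappa\beta)$, we find
$$a_\psi(\phi,\phi)+m_\phi(\rho)=1+m_\phi(1)+L_1(\phi)+L_2(\phi)+\frac{t^2}2m_\phi(\chi)+o(t^2).\tag{17}$$

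*Step 4: cancellation of the linear terms.* The condition $L_1+L_2=0$ on $\mathscr N$ consists of $N=n(n+1)/2$ homogeneous linear equations for $(s_i)$. Its solutions with all $|s_i|\le1$ form a nonempty compact polytope. We take an extreme point of it. At most $N$ of its coordinates lie in $(-1,1)$, since otherwise they could be varied in two opposite directions within the polytope. Consequently
$$|\{\chi\ne1\}|\le\epsilon+(b-a)\epsilon+N/k .$$
For large $k$, (15)–(17) give
$$a_\psi(\phi,\phi)+m_\phi(\rho)\le-\tfrac14t^2+o(t^2)<0\qquad\forall\phi\in\Sigma.\tag{18}$$

For $\phi\in\Sigma$ put $\ell=B_\psi\ell_\phi$. Then $D_\psi\ell=\phi$, and (12) and (18) show that $\langle\ell,\phi\rangle<\Lambda(J\phi,\phi)$. The Cauchy–Schwarz inequality for the symmetric positive semidefinite operator $D_\psi$ yields
$$(J\phi,\phi)^2=(J\phi,D_\psi\ell)^2\le(J\phi,D_\psi J\phi)\,\langle\ell,\phi\rangle .$$
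Therefore $\Lambda(J\phi,D_\psi J\phi)>(J\phi,\phi)$. In other words, the Rayleigh quotient of $T_\psi$ exceeds $1$ on the $n$-dimensional space $J^{1/2}\mathscr N$. By the min–max principle, $T_\psi$ has $n$ eigenvalues larger than $1$. By Step 2, the number $1$ is not an eigenvalue, so $(\alpha+\beta,f_\psi)$ is regular. □

## 6 Exceptional Loads

We now show that Theorem 1 cannot hold for all forces. Suppose that $U_{ad}$ contains a function $\bar\alpha$ with
$$\bar\alpha''=-C_2,\qquad\min\bar\alpha>0.\tag{19}$$
Under (A1), this is the case whenever $C_2$ is small enough.

**Theorem 2** *Let (A1), (A2) and (19) hold, and let $\Gamma_u$ be the top side. Let $\mathscr F(s)=L\min\{|s-1|,1\}$ with $L$ sufficiently large. For any discretization from Section 3, one can choose loads $P$ and $F\in H$, a pair $(\bar\alpha,\bar u)\in\mathscr G(F)$ and a sequence $h_j\to0$ such that*
$$\liminf_{j\to\infty}\operatorname{dist}\big((\bar\alpha,\bar u),\mathscr G_{h_j}(F)\big)>0.\tag{20}$$
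*Moreover, for any $\alpha^\#\in U_{ad}$ there is a cost functional satisfying (3) for which $(\bar\alpha,\bar u)$ is the only solution of $(\mathbb P)$, while the optimal shapes of $(\mathbb P_{h_j})$ converge to $\alpha^\#$.*

The proof reduces to the following rigidity property, which fixes the size of $L$.

**Lemma 5** *Let $\Gamma_u$ be the top side and let $c_0>0$. For all sufficiently large $L$ the following holds. If $w\in V(\bar\alpha)$, $\mu\ge0$, $0\le\varrho\le\mu$, $\int_a^b\varrho\ge c_0\mu$ and*
$$a_{\bar\alpha}(w,v)+\int_a^b\big(L\omega_{\bar\alpha}|w_1|+\varrho\big)v_1\,dx=0\qquad\forall v\in V(\bar\alpha),\tag{21}$$
*then $w=0$ and $\mu=0$.*

*Proof* The function $w$ belongs to the $a_{\bar\alpha}$-orthogonal complement $Z$ of $\{v\mid\operatorname{tr}v_1=0\}$. Fix $v^0\in V(\bar\alpha)$ with $\operatorname{tr}v^0_1=1$. For each $\epsilon>0$ there is $C_\epsilon$ such that
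$$|a_{\bar\alpha}(v,v^0)|\le\epsilon\|v\|_1+C_\epsilon\|v_1\|_{L^1(a,b)}\qquad\forall v\in Z .$$
Indeed, a bounded sequence in $Z$ whose first trace components tend to $0$ in $L^1$ tends weakly to $0$.

Put $M=\int_a^b(L\omega_{\bar\alpha}|w_1|+\varrho)\,dx$. If $L\inf g\ge2C_\epsilon$, then testing (21) with $v^0$ gives $M\le2\epsilon\|w\|_1$.

Next we use the inequality $\|y\|_c^2\le C\|y\|_{L^1}\|y\|_{H^{1/2}}$. It follows by Nash's argument [15]: extend $y$ to the line, split the Fourier integral at frequency $r$ to get $\|y\|_c^2\le C(r\|y\|_{L^1}^2+r^{-1}\|y\|_{H^{1/2}}^2)$, and optimize in $r$. Testing (21) with $w$ and using $\mu\le M/c_0$, we obtain
$$c\|w\|_1^2\le CL\|w_1\|_c^2+\mu\|w_1\|_{L^1(a,b)}\le CM\|w\|_1\le C\epsilon\|w\|_1^2 .$$
The constants do not depend on $L$ or $\epsilon$. For small $\epsilon$ we conclude that $w=0$, and then $M=\mu=0$. □

*Proof (Theorem 2)* *Step 1: the loads.* Let $\bar u=(\zeta(x_2),0)$, where $\zeta$ is smooth, equals $1$ near $[0,C_0]$ and vanishes at $\gamma$. Put $F^0=-\operatorname{div}\sigma(\bar u)$, and let $P$ be the traction of $\bar u$ on $\partial\hat\Omega$. The stress vanishes near every possible contact boundary, so
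$$a_\alpha(\bar u,v)=(F^0,v)+\langle P,v\rangle\qquad\forall\alpha\in Q_{ad},\ v\in V(\alpha).$$
Let $\bar u_h\in V_h(\alpha_h)$ be the Ritz projection of $\bar u$. Then $\|\bar u-\bar u_h\|_1\le Ch$, and
$$\tau_h:=\sup_{\alpha_h\in U^h_{ad}}h^{-1}\|\bar u-\bar u_h\|_c\to0 .$$
Indeed, by Galerkin orthogonality every limit of $(\bar u-\bar u_h)/h$ in the sense of (F2) is zero. An inverse inequality also shows that $\operatorname{tr}\bar u_h\to e_1$ uniformly.

Choose $h_j\to0$ with $\tau_{h_j}\le4^{-j}$, and define
$$p=\sum_{j\ge1}2^{-j}h_j^{-1}\mathbf 1_{(0,h_j^2)}\in L^2(\mathbb R),\qquad F=F^0-p(\bar\alpha(x_1)-x_2)\,e_1 .$$
The added force vanishes in $\Omega(\bar\alpha)$, and $\mathscr F(1)=0$. Hence $(\bar\alpha,\bar u)\in\mathscr G(F)$. Suppose that (20) fails. Then $\mathscr G_h(F)\ni(\alpha_h,u_h)\to(\bar\alpha,\bar u)$ along a subsequence of $h=h_j$.

*Step 2: the added force on a discrete shape.* The function $d_h=\bar\alpha-\alpha_h$ has mean zero and satisfies $d_h''=-C_2$ on each cell. Therefore
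$$2\int_a^b d_h^+=\|d_h\|_{L^1}\ge ch^2,\qquad\|d_h-r_hd_h\|_\infty\le Ch^2 .$$
By (19) and the definition of $U^h_{ad}$, the function $r_hd_h$ is concave. The maximum of a concave function on $[a,b]$ is bounded by a constant times its $L^1$ norm. Thus $\delta_h=\max d_h$ satisfies
$$ch^2\le\delta_h\le C\int_a^b d_h^+ .$$
The function $\Phi(s)=\int_0^sp$ is concave and nondecreasing on $\mathbb R_+$. For $\mu_h=\Phi(\delta_h)$ and $\varrho_h=\Phi(d_h^+)$ it follows that
$$0\le\varrho_h\le\mu_h,\qquad\int_a^b\varrho_h\ge c_0\mu_h,\qquad\mu_h\ge c\,2^{-j}h,$$
with $c_0>0$ independent of $L$. In particular, $\|\bar u-\bar u_h\|_c=o(\mu_h)$. Integrating along vertical segments, we also find
$$\ell_h(v):=(F^0-F,v)=\int_a^b\varrho_hv_1\,dx+O\big(\mu_h\delta_h^{1/2}\|v\|_1\big),\qquad v\in V(\alpha_h).$$

*Step 3: rescaling.* The function $w_h=u_h-\bar u_h$ satisfies
$$a_{\alpha_h}(w_h,v-u_h)+j_h(u_h;v)-j_h(u_h;u_h)+\ell_h(v-u_h)\ge0\quad\forall v\in K_h(\alpha_h).\tag{22}$$
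Put $t_h=\|w_h\|_1+\mu_h$, so that $t_h\to0$. Along a subsequence,
$$w_h/t_h\rightharpoonup w,\qquad\mu_h/t_h\to\mu,\qquad\varrho_h/t_h\to\varrho\ \text{ weakly* in }L^\infty,$$
with $0\le\varrho\le\mu$ and $\int\varrho\ge c_0\mu$. By Step 2, $(\operatorname{tr}u_{h1}-1)/t_h\to\operatorname{tr}w_1$ in $L^2(a,b)$.

The maps $y\mapsto t_h^{-1}\mathscr F(\pi_h(1+t_hy))$ are uniformly Lipschitz in $L^2(a,b)$. On the interpolants of a smooth function $y$, their values tend to $L|y|$. Consequently
$$t_h^{-1}\mathscr F(\pi_hu_{h1})\to L|w_1|\qquad\text{in }L^2(a,b).\tag{23}$$

Let $\varphi$ be a smooth field that vanishes on the top side, with $\|\varphi\|_\infty<\frac12\min\{1,\min\bar\alpha\}$. Let $\varphi_h$ be its nodal interpolant. For small $h$ we have $\bar u_h\pm\varphi_h\in K_h(\alpha_h)$. Insert these functions into (22), divide by $t_h$ and use (23). The limit is (21) with $v=\varphi$. By scaling and density, (21) holds for all $v$.

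Lemma 5 gives $w=0$ and $\mu=0$, so $\|w_h\|_1/t_h\to1$. On the other hand, (22) with $v=\bar u_h$ and (23) yield
$$\|w_h\|_1\le C\big(\|\mathscr F(\pi_hu_{h1})\|_c+\mu_h\big)=o(t_h).$$
This contradiction proves (20).

*Step 4: the cost functional.* Put
$$d(\alpha,u)=\|\alpha-\bar\alpha\|_\infty+\|u-\mathbf 1_{\Omega(\bar\alpha)}\bar u\| .$$
By (20) and Corollary 1, there is $r>0$ such that $d\ge r$ on $\mathscr G_{h_j}(F)$ for all large $j$. The functional
$$I(\alpha,u)=\min\{1,d(\alpha,u)/r\}\,\big(1+\|\alpha-\alpha^\#\|_\infty\big)$$
is continuous and nonnegative, and it vanishes only at $(\bar\alpha,\bar u)$. For large $j$ it equals $1+\|\alpha_{h_j}-\alpha^\#\|_\infty$ on $\mathscr G_{h_j}(F)$. Every discrete shape has a state, so the discrete optimal shapes are the points of $U_{ad}^{h_j}$ nearest to $\alpha^\#$. They converge to $\alpha^\#$ by (F3). □

*Remark 1* The same data show that Theorem 1 is not explained by generic uniqueness. For each shape, the energy
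$$\tfrac12a_\alpha(v,v)+\int_a^b\omega_\alpha\Psi(|v_1|)\,dx-(F,v)-\langle P,v\rangle$$
attains its minimum over $K(\alpha)$. The minimum is nonpositive, and every minimizer is a state. At $(\bar\alpha,\bar u)$ the energy equals $\frac L2\int_a^b\omega_{\bar\alpha}-\frac12a_{\bar\alpha}(\bar u,\bar u)$, which is positive for large $L$. It remains positive for nearby pairs and forces.

By Propositions 1 and 2 and Corollary 1, there is therefore a nonempty open set of forces, each admitting a pair of positive energy. The shape of such a pair has at least two states. Thus the uniqueness hypothesis of [10, Lemma 7] fails throughout this open set, while Theorem 1 applies on a dense $G_\delta$ subset of it.

## 7 Conclusion

Under (A1)–(A3), the discretization of Haslinger, Outrata and Pathó approximates true optimal shapes for generic body forces, with no uniqueness or smallness assumption. The same is true of its algebraic version. Theorem 2 shows that the restriction to generic forces cannot be removed in general.

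Our coefficients are smoother than those allowed in the sub-optimality statement of [10, Theorem 7]. We do not treat merely continuous $\mathscr F$, bounded measurable elasticity coefficients or general slip bounds in $H^1$. Genericity is meant in the sense of Baire category, and no rate of convergence is asserted.

## References

1. Adly, S., Bourdin, L., Caubet, F., Jacob de Cordemoy, A.: Shape optimization for variational inequalities: the scalar Tresca friction problem. arXiv:2410.11750
2. Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, vol. 1. American Mathematical Society, Providence (2000)
3. Beremlijski, P., Haslinger, J., Outrata, J.V., Pathó, R.: Shape optimization in contact problems with Coulomb friction and a solution-dependent friction coefficient. SIAM J. Control Optim. **52**, 3371–3400 (2014)
4. Bourdin, L., Caubet, F., Jacob de Cordemoy, A.: Shape optimization involving the Tresca friction law in a 2D linear elastic model. arXiv:2411.10158
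5. Brezzi, F., Rappaz, J., Raviart, P.-A.: Finite dimensional approximation of nonlinear problems. Part I: Branches of nonsingular solutions. Numer. Math. **36**, 1–25 (1980)
6. Chaudet-Dumas, B., Deteix, J.: Shape derivatives for the penalty formulation of elastic contact problems with Tresca friction. SIAM J. Control Optim. **58**, 3237–3261 (2020)
7. Chechkin, G.A., Friedman, A., Piatnitski, A.L.: The boundary-value problem in domains with very rapidly oscillating boundary. J. Math. Anal. Appl. **231**, 213–234 (1999)
8. Fort, M.K., Jr.: Essential and non essential fixed points. Amer. J. Math. **72**, 315–322 (1950)
9. Haslinger, J., Neittaanmäki, P.: Finite Element Approximation for Optimal Shape, Material and Topology Design, 2nd edn. Wiley (1996)
10. Haslinger, J., Outrata, J.V., Pathó, R.: Shape optimization in 2D contact problems with given friction and a solution-dependent coefficient of friction. Set-Valued Var. Anal. **20**, 31–59 (2012)
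11. Haslinger, J., Vlach, O.: Signorini problem with a solution dependent coefficient of friction (model with given friction): approximation and numerical realization. Appl. Math. **50**, 153–171 (2005)
12. Henry, D.: Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations. Cambridge University Press, Cambridge (2005)
13. Ionescu, I.R., Paumier, J.-C.: On the contact problem with slip displacement dependent friction in elastostatics. Int. J. Eng. Sci. **34**, 471–491 (1996)
14. Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)
15. Nash, J.: Continuity of solutions of parabolic and elliptic equations. Amer. J. Math. **80**, 931–954 (1958)
16. Saut, J.-C., Temam, R.: Generic properties of nonlinear boundary value problems. Comm. Partial Differential Equations **4**, 293–319 (1979)
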